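# Tight Hardness of Throughput Maximization in Urban Air Mobility Networks with a Fixed Number of Vertiports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urban Air Mobility (UAM) systems can avoid airborne conflicts by choosing when each vehicle takes off. Pooladsanj, Savla, and Ioannou bounded the throughput of all such policies using finitely many *service vectors*, and concluded that their VertiSync policy maximizes throughput in symmetric networks with a large fleet. In this paper, we determine how far this throughput can be improved in networks with $n$ vertiports, one vertipad per vertiport, and fixed non-stop routes. We show that the bound is not valid: the maximum throughput can exceed it by a factor arbitrarily close to $n$, but never by more. For every fixed $n\ge2$, with the takeoff separation part of the input, it is NP-hard to tell whether the throughput is at most about the bound or about $n$ times the bound. This holds for a single two-way corridor when $n=2$, and for symmetric networks when $n\ge3$. For large fleets, flying one route at a time loses a factor of at most about $n$, so $n$ is the exact approximation threshold. We also show that deciding whether the throughput reaches a given value is PSPACE-complete for all but finitely many fixed pairs of $n$ and the separation.

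## I. Introduction

Urban Air Mobility (UAM) is intended to carry passengers over congested roads in electric vehicles that fly between vertiports. Since hovering drains their batteries, it is attractive to resolve all conflicts on the ground, so that a vehicle flies without stopping once it has departed. A planner then needs to know how much demand the network can carry, and how to schedule takeoffs so as to carry it. This paper determines how accurately the first question can be answered in polynomial time, and what that implies for the second.

We build on the work of Pooladsanj, Savla, and Ioannou [1]. Their analysis uses service vectors, which list takeoff rates that can be sustained together, in multiples of the rate of one vertipad. They state that no conflict-free policy can serve a demand outside the region $D$ obtained by time-sharing these vectors [1, Theorem 2]. They also state that VertiSync serves the interior of $D$ when the network is symmetric and the fleet is large [1, Corollary 1]. With a fixed number of single-pad vertiports, there are only boundedly many service vectors, so this description suggests that small networks are easy.

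Related models give reason for caution. In wireless networks, propagation delays can be exploited to outperform time-sharing by a factor linear in the number of users [2], [3]. The rate region is then described by the cycles of an exponentially large graph, and optimizing over it contains the maximum independent set problem [4]. Non-stop packet routing is hard to approximate [5], and efficient low-delay scheduling is hard on general conflict graphs [6]. Many periodic problems are PSPACE-complete [7], including pinwheel scheduling [8]. However, these hardness results let the number of links, packets, or tasks grow with the instance, so they do not cover a bounded number of routes. Two-way traffic on a single track has also been studied [9], [10], but there vehicles may wait at intermediate points.

We show that two vertiports and two routes are already enough for hardness. We encode letters by integers with distinct triple sums, and recover cliques from their differences. This device was used for circulant graphs by Codenotti, Gerace, and Vigna [11], and a related encoding appears in [12]. It constrains the differences within one set of integers, whereas the airspace only constrains differences between takeoffs on *distinct* routes. The new step is to use the vertipad separation to bridge the two. In our networks, any gain over flying one route at a time forces two routes to take off simultaneously, and the set of such times is in conflict with itself. This step also makes the resulting factor tight.

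This paper makes the following contributions, all for networks with one vertipad per vertiport:

1. Disproving the bound in [1, Theorem 2], and showing that its worst-case error with $n$ vertiports is exactly a factor of $n$.
2. Showing that, for every fixed $n\ge2$ and large fleets, $n$ is also the threshold for approximating the throughput in polynomial time, unless P = NP. Here the takeoff separation is part of the input.
3. Showing that the exact problem is PSPACE-complete when both $n$ and the separation are fixed, provided that their product exceeds an absolute constant.

Section II describes the model, and Section III states the results. Section IV constructs the networks used in the proofs, and Section V concludes. The two theorems are proved in the appendices.

## II. Problem Formulation

Time is measured in steps of length $\tau_c$, the time needed to cross one sector. All takeoff times are integers, and $[a,b]$ denotes an interval of integers.

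### A. UAM Network Structure

There is a set $V$ of $n\ge2$ vertiports, each with one vertipad and unlimited parking. Each Origin-Destination (O-D) pair $p\in P$ has one route, which is a sequence of $T_p-1$ distinct sectors. The directed graph $(V,P)$ is strongly connected. A flight that takes off on $p$ at time $t$ occupies its $i$-th sector at time $t+i$ and lands at time $t+T_p$. We let $T=\max_pT_p$.

The following network is that of [1, Example 4], with passing places added.

**Definition 1 (Corridor).** A *corridor* joins two vertiports through positions $-h,\dots,h$, which the two routes traverse in opposite orders. Thus $T=2h+2$. A position has either one lane, that is, one sector used by both routes, or two lanes, that is, one sector for each route. The end positions have two lanes. The link between adjacent positions is shared by the two routes unless both positions have two lanes.

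### B. Operational Constraints

Let $k$ be the takeoff separation in steps, denoted by $k_\tau$ in [1]. Let $m$ be the number of vehicles. The constraints are as follows:

- **(C1)** Two flights never occupy the same sector at the same time, and never meet head-on on a shared link.
- **(C2)** At each vertiport, takeoffs are at least $k$ steps apart, and so are landings. No takeoff occurs between $1$ and $k-1$ steps after a landing.
- **(C3)** A vehicle can take off again $\kappa\ge k$ steps after it lands. This turnaround time includes recharging.

A *timetable* is a set of flights satisfying (C1) and (C2). A *schedule* is a timetable that the $m$ vehicles can fly under (C3). All vehicles are initially parked. Their initial locations do not matter, since they can be repositioned one at a time. We write
$$m_0=n\lceil (T+\kappa)/k\rceil ,$$
which is enough vehicles to cover the flights and turnarounds in progress when every vertipad works at full rate.

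The *conflict set* of two routes $p,q$ is the set of integers $d$ such that a takeoff on $p$ at time $t$ and a takeoff on $q$ at time $t+d$ violate (C1).

### C. Demand and Performance Metric

Let $P_0\subseteq P$ be a nonempty set of *demand routes*. Requests for each $p\in P_0$ arrive as independent Bernoulli processes of rate $\lambda$, and there are no other requests. A flight carries at most one passenger and may be empty. Let $Q_p(t)$ be the number of waiting requests, with $Q_p(0)=0$.

As in [1], the network is *under-saturated* if $\limsup_{t\to\infty}\mathbb E[Q_p(t)]<\infty$ for all $p$. The *maximum throughput* $\theta$ is the supremum of the rates $\lambda$ at which some policy obeying (C1)–(C3) keeps the network under-saturated. In computational statements, the input lists $P_0$ and every sector of every route, gives $k$ and $\kappa$ in unary, and gives $m$ in binary.

**Lemma 1.**

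(a) If an eventually periodic schedule flies every demand route at rate at least $r$, then $\theta\ge r$.

(b) If every schedule has at most $rt+O(1)$ takeoffs on demand routes in its first $t$ steps, with a uniform $O(1)$ term, then $\theta\le r/|P_0|$.

*Proof.* For (a), fly the schedule regardless of the queues, and board a passenger whenever one is waiting. Over a period of length $H$, a queue of length $Q$ becomes at most $\max\{Q-rH,0\}+X$, where $X\sim\mathrm{Bin}(H,\lambda)$ is independent of $Q$. For $\lambda<r$, this is a Lindley recursion with bounded increments and negative drift, so its mean is bounded.

For (b), note that $\sum_{p\in P_0}\mathbb E[Q_p(t)]\ge(|P_0|\lambda-r)t-O(1)$. ∎

## III. Limits on Throughput

### A. The Service-Vector Bound

With one vertipad per vertiport, a *service vector* is a vector in $\{0,1/k\}^P$ that gives the long-run takeoff rates of some timetable. The region $D$ of [1] consists of the demands dominated by a convex combination of service vectors. We let $\theta_D$ be the largest $\lambda$ for which our demand belongs to $D$. Then [1, Theorem 2] asserts that $\theta\le\theta_D$.

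A network is *symmetric* if every service vector extends to one that gives equal rates to opposite O-D pairs.

**Example 1.** Take $\tau_c=0.5$ minutes and $k=\kappa=10$, as in the case study of [1]. Consider the corridor with $h=6$ in which only the two end positions and the midpoint have two lanes. The flight time is $14$ steps, or seven minutes. Opposite flights that take off $d$ steps apart meet at distance $|d|/2$ from the midpoint. Hence the conflict set is $\{d:1\le|d|\le11\}$.

In any timetable, distinct takeoff times are at least $10$ steps apart, whichever routes they belong to. If both routes had rate $1/10$, their common takeoff times would therefore have density $1/10$. This is impossible, because common takeoff times are at least $12$ steps apart. The only nonzero service vectors are thus $(0.1,0)$ and $(0,0.1)$. With demand in both directions, $\theta_D=1/20$.

Now let both vertiports launch a flight at every multiple of $12$. There is no airborne conflict, and each landing is followed by a takeoff $10$ steps later. Four vehicles suffice, so $\theta\ge1/12$. The corridor carries ten flights per hour in each direction, whereas the bound allows six.

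*Remark 1.* The proof of [1, Theorem 2] assumes that every conflict-free schedule can be approximated by switching between service vectors. In Example 1, two routes cannot run together at full rate, but can do so at a slightly lower rate. Such a schedule is not a mixture of service vectors. The example refutes the outer bound. It does not show that VertiSync is suboptimal, since its integer program is not restricted to service vectors.

### B. Flying One Route at a Time

Let $c$ be the minimum of $\sum_pf_p$ over all circulations $f\ge0$ on $(V,P)$ with $f_p\ge1$ for $p\in P_0$. This is a minimum-cost flow problem, so an integral optimum can be found in polynomial time.

**Proposition 1.** Every network satisfies
$$\frac{m}{c\,(mk+T+\kappa)}\;\le\;\theta\;\le\;\frac{n}{ck}\;\le\;n\,\theta_D. \tag{1}$$

*Proof.* Decompose an integral optimum into directed cycles, which have $c$ legs in total. Move the entire fleet as a convoy with takeoffs $k$ steps apart, starting each leg when all vehicles have turned around. A leg takes at most $mk+T+\kappa$ steps. Repeating each cycle many times makes the transfers between cycles negligible. Lemma 1(a) gives the first inequality.

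Next, suppose that a policy is under-saturated at rate $\lambda$. Let $f$ be a limit point of its expected takeoff counts divided by time. The numbers of flights from and toward a vertiport differ by at most $m$, so $f$ is a circulation. Moreover, $f_p\ge\lambda$ on $P_0$, and $\sum_pf_p\le n/k$ by (C2). Hence $\lambda c\le n/k$.

Finally, $c\ge|P_0|$, and time-sharing single routes gives $\theta_D\ge1/(k|P_0|)$. ∎

### C. Hardness of Approximating Throughput

The estimate (1) ignores where the routes cross. The next theorem shows that no polynomial-time algorithm has a better worst-case factor for large fleets, unless P = NP.

**Theorem 1.** Fix $n\ge2$ and $\varepsilon\in(0,1)$. For networks with $n$ vertiports and $\theta_D=1/(nk)$, where $k$ is part of the input, it is NP-hard to distinguish between the following cases:

(a) $\theta\ge(1-\varepsilon)\,n\,\theta_D$ for every fleet size $m\ge m_0$;

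(b) $\theta\le(1+\varepsilon)\,\theta_D$ for every fleet size $m$.

This holds for corridors when $n=2$, and for symmetric networks when $n\ge3$.

*Proof.* See Appendix A. ∎

**Corollary 1.** Fix $n\ge2$ and $\delta\in(0,1)$, and let $k$ vary with the network.

(a) The supremum of $\theta/\theta_D$ over networks with $n$ vertiports is $n$.

(b) On instances with $m\ge m_0/\delta$, the maximum throughput can be approximated within a factor $n+\delta$ in polynomial time. Approximating it within a factor $n-\delta$ is NP-hard.

*Proof.* Part (a) follows from (1) and the networks in case (a) of Theorem 1. For (b), the ratio of the two bounds adjacent to $\theta$ in (1) is
$$n+\frac{n(T+\kappa)}{mk}\le n+\frac{m_0}{m}\le n+\delta .$$
The gap in Theorem 1 is $n(1-\varepsilon)/(1+\varepsilon)$, which exceeds $n-\delta$ for small $\varepsilon$. ∎

One might try to repair $D$ by adding the rates of periodic timetables, such as the one in Example 1. The next result needs no complexity assumption. It shows that this fails until the period is proportional to the flight time.

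**Proposition 2.** For every $n\ge2$ and $\varepsilon\in(0,1)$, there are networks in case (a) of Theorem 1, with $T/k$ arbitrarily large, in which every timetable of period at most $T/(32n^2)$ has total rate at most $1/k$ on the $n$ demand routes. Time-sharing these timetables therefore gives no more than $\theta_D$.

*Proof.* See Appendix A. ∎

Theorem 1 also limits the faster scheduling methods proposed as future work in [1]. We pass from hardness of approximation to hardness of scheduling by simulating the policy, as in [6].

**Corollary 2.** Fix $n\ge2$ and $\delta\in(0,1)$. Suppose that a policy, which may be randomized and may know $\lambda$, has the following properties on the networks of Theorem 1 whenever $m\ge m_0$ and $\lambda\le(1+\delta)\theta/n$:

- it computes its first $t$ steps in time polynomial in $t$ and the input size;
- $\mathbb E[Q_p(t)]$ is bounded by a polynomial in the input size, uniformly in $p$ and $t$.

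Then NP = RP.

*Proof.* See Appendix A. ∎

### D. Hardness of Exact Throughput

For the exact problem, the separation can be fixed as well.

**Theorem 2.** There is an absolute constant $C$ with the following property. For every fixed $n\ge2$ and $k\ge1$ with $nk\ge C$, it is PSPACE-complete to decide whether $\theta\ge r$, given a network with $n$ vertiports and separation $k$, a fleet size $m\ge m_0$, and a rational $r$. When $n=2$, this holds for corridors.

*Proof.* See Appendix B. ∎

*Remark 2.* In [1], an achievable demand is certified by a short list of service vectors and weights. Unless NP = PSPACE, no certificates of polynomial length that can be checked in polynomial time describe the true throughput, even for corridors.

## IV. Construction of the Networks

### A. Prescribing the Conflict Set

Number the vertiports modulo $n$. The O-D pairs will be $(v,v+1)$ and $(v+1,v)$, and the demand routes will be the $n$ pairs $(v,v+1)$.

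**Lemma 2.** Let $L\equiv3\pmod4$ be positive. Let $W=-W$ be a set of multiples of $4$ containing $0$, and put $\Delta=[-L,L]\setminus W$. For every even $T\ge15n^2L$, one can build, in time polynomial in $T$, a network with all flight times equal to $T$ in which any two demand routes have conflict set $\Delta$.

For $n=2$, the network is a corridor. For $n\ge3$, opposite routes share no sector, and the conflict set of every other pair of routes contains $\Delta$.

*Proof.* For $n=2$, let $h=T/2-1$. Give position $x$ one lane exactly when $2x\in\Delta$. Flights that take off $d$ steps apart meet at position $d/2$ when $d$ is even, and between positions $(d\pm1)/2$ when $d$ is odd, if they meet at all. For even $d$, there is thus a conflict exactly when $d\in\Delta$.

If $d$ is odd and $|d|\le L$, one of $d\pm1$ is congruent to $2$ modulo $4$. This number lies in $[-L,L]$, because $4$ divides $L+1$. It therefore lies in $\Delta$, and the flights conflict. If $d$ is odd and $|d|>L$, neither position has one lane, and there is no conflict.

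For $n\ge3$, start with $2n$ disjoint routes whose sectors are indexed by $[1,T-1]$. There are at most $2n^2$ pairs $\{p,q\}$ of non-opposite routes. Reserve for each pair its own block $[b-3L,b+3L+1]$ of indices inside $[2,T-2]$. For each $d\in\Delta$, identify sector $b+3d$ of $p$ with sector $b+2d$ of $q$. This crossing creates a conflict exactly at offset $d$. No two crossings are adjacent on a route, so they create no shared link.

Finally, let routes with a common origin share their first sector, and routes with a common destination share their last. Each vertiport then has one outgoing and one incoming link, as in [1]. This does not affect pairs of demand routes or pairs of opposite routes. ∎

The second construction uses only one-way links. It can also be applied to the two routes of a two-vertiport network, so the hardness for $n=2$ does not depend on the convention for head-on conflicts.

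**Example 2 (Example 1 cont'd).** Let $n\ge3$, $k=10$, $L=11$, $W=\{0\}$, and $T\equiv50\pmod{60}$. As in Example 1, two non-opposite routes cannot both run at rate $1/10$. Opposite routes can, since $10$ divides $T$. The network is therefore symmetric, and $\theta_D=1/(10n)$. Since $T\equiv2\pmod{12}$, all demand routes can launch at every multiple of $12$. For $m\ge m_0$, this gives $\theta\ge1/12=(5n/6)\,\theta_D$.

### B. Encoding Words as Takeoff Times

A *word system* consists of a finite alphabet $\Sigma$ and relations $C_1,\dots,C_J\subseteq\Sigma\times\Sigma$. A finite or two-sided infinite word $(z_i)$ is *valid* if $(z_i,z_{i+j})\in C_j$ whenever $1\le j\le J$ and both letters exist.

Identify $\Sigma$ with $[1,|\Sigma|]$, let $B=3|\Sigma|^3+1$, and define
$$s(x)=4(x+Bx^2+B^2x^3),\qquad S=\max_{x\in\Sigma}s(x).$$
Let $K$ be a multiple of $4$ such that
$$K\ge\max\{k+3S,\;8S\}. \tag{2}$$

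A sum $s(x_1)+s(x_2)+s(x_3)$ is smaller than $K$. After division by $4$, its base-$B$ digits are the first three power sums of $x_1,x_2,x_3$. By Newton's identities,
$$s(x_1)+s(x_2)+s(x_3)\bmod K\ \text{ determines the multiset }\{x_1,x_2,x_3\}. \tag{3}$$
The same holds for sums of two terms, by adding a common third term. In particular,
$$x\ne y\ \text{ and }\ s(y)-s(x)\equiv s(y')-s(x')\pmod K\quad\Longrightarrow\quad(x,y)=(x',y'). \tag{4}$$

The *network of the word system* is obtained from Lemma 2 with
$$W=\{0\}\cup\{\pm(jK+s(y)-s(x)):\ 1\le j\le J,\ (x,y)\in C_j\},$$
$$L=JK+S+3,\qquad T\ge15n^2L,\qquad T\equiv2S\pmod K.$$
The rest of this section concerns this network.

**Lemma 3.** If there is a valid two-sided infinite word and $m\ge m_0$, then $\theta\ge1/K$.

*Proof.* Some block of $J$ letters has two non-overlapping occurrences in the word. Repeating the segment between their starting points gives a valid periodic word $(z_i)$. Launch a flight on every demand route at each time
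$$t_i=iK+s(z_i),\qquad i\ge0.$$

The difference $t_{i+j}-t_i$ belongs to $W$ for $0\le j\le J$. For $j>J$, it is at least $(J+1)K-S>L$. Hence (C1) holds.

Each vertiport has one outgoing and one incoming demand route, and $t_{i+1}-t_i\ge K-S\ge k$. Modulo $K$, takeoffs lie in $[0,S]$ and landings lie in $[2S,3S]$. Since $K-3S\ge k$, (C2) holds.

Place $g=\lceil(T+\kappa)/k\rceil$ vehicles at each vertiport. A vehicle that leaves at time $t_i$ is ready at the next vertiport by time $t_{i+g}$, so (C3) holds. Lemma 1(a) completes the proof. ∎

### C. Decoding a Timetable

Consider a timetable and a family of routes whose pairwise conflict sets contain $\Delta$. Unless stated otherwise, the family is $P_0$. A *launch time* is a time at which at least one of these routes has a takeoff. It is a *joint time* if at least two do.

**Lemma 4.** Distinct launch times are at least $k$ apart. If one of them is a joint time, their distance either belongs to $W$ or exceeds $L$. In particular, it is then at least $K-S$.

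*Proof.* Two takeoffs on the same route are at least $k$ apart. The distance between takeoffs on different routes avoids $\Delta$, so if it is nonzero, it is at least $K-S\ge k$. When one of two launch times is joint, we can choose takeoffs at these times on different routes. ∎

Apply Lemma 4 to two routes that both have rate $1/k$. Their launch times have upper density at most $1/k$, so their joint times have density $1/k$. This contradicts $K-S>k$. A service vector thus contains at most one demand route, and
$$\theta_D=1/(nk). \tag{5}$$

For $n\ge3$, the same argument shows that a service vector uses only one route and possibly its opposite. If $k$ divides $T$, both of these can launch at every multiple of $k$. The network is then symmetric.

**Lemma 5.** Let $t_0,\dots,t_\rho$ be integers, with $\rho\ge1$. Suppose that for all $a\ne b$, the difference $t_b-t_a$ is congruent modulo $K$ to $s(y)-s(x)$ for some letters $x\ne y$. Then there are distinct letters $z_0,\dots,z_\rho$ and a sign $\sigma\in\{1,-1\}$ such that
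$$t_b-t_a\equiv\sigma\,\big(s(z_b)-s(z_a)\big)\pmod K\qquad\text{for all }a,b.$$
If $\rho\ge2$, the letters and the sign are unique.

*Proof.* For $a\ge1$, write $t_a-t_0\equiv s(y_a)-s(x_a)$ with $x_a\ne y_a$. For distinct $a,b\ge1$, write $t_b-t_a\equiv s(y)-s(x)$ with $x\ne y$. Then
$$s(y_b)+s(x_a)+s(x)\equiv s(x_b)+s(y_a)+s(y)\pmod K.$$

By (3), the triple $(y_b,x_a,x)$ is a rearrangement of $(x_b,y_a,y)$. The two triples differ in every position, so the rearrangement is a cyclic shift. Either $y_a=y_b$ and $x_a=y\ne x=x_b$, or $x_a=x_b$ and $y_a=x\ne y=y_b$. Thus any two of the pairs $(x_a,y_a)$ agree in exactly one coordinate.

They all agree in the same coordinate. Indeed, if $x_1=x_2\ne x_a$, then $y_1=y_a=y_2$, which is impossible. The case $y_1=y_2$ is symmetric.

If all $x_a$ are equal, take $\sigma=1$ and $(z_0,z_a)=(x_a,y_a)$. If all $y_a$ are equal, take $\sigma=-1$ and $(z_0,z_a)=(y_a,x_a)$. By (4), every representation has one of these two forms. When $\rho\ge2$, only one form is possible. ∎

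## V. Conclusion

We showed that, with $n$ single-pad vertiports, conflict-free takeoff scheduling can exceed the service-vector bound by a factor approaching $n$. It is NP-hard to decide whether almost all or almost none of this gain is available, even for one corridor.

These are worst-case results, and the hard networks have many carefully placed crossings or passing places. Theorem 1 lets the separation $k$ grow polynomially with the input, and the approximation threshold for fixed $n$ and $k$ remains open. The constant in Theorem 2 is large, so that theorem does not cover small cases such as $n=2$ and $k=10$. Example 1 shows that the service-vector bound already fails in that case.

## References

[1] M. Pooladsanj, K. Savla, and P. A. Ioannou, "Throughput maximizing takeoff scheduling for eVTOL vehicles in on-demand urban air mobility systems," arXiv:2503.17313, 2025.

[2] L. H. Grokop, D. N. C. Tse, and R. D. Yates, "Interference alignment for line-of-sight channels," *IEEE Transactions on Information Theory*, 2011.

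[3] M. Chitre, M. Motani, and S. Shahabudeen, "Throughput of networks with large propagation delays," *IEEE Journal of Oceanic Engineering*, 2012.

[4] S. Yang, J. Ma, and Y. Liu, "Wireless network scheduling with discrete propagation delays: Theorems and algorithms," arXiv:2107.03083, 2021.

[5] C. Busch, M. Magdon-Ismail, M. Mavronicolas, and P. Spirakis, "Direct routing: Algorithms and complexity," *Algorithmica*, 2006.

[6] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Transactions on Information Theory*, 2011.

[7] J. B. Orlin, "The complexity of dynamic languages and dynamic optimization problems," in *Proc. STOC*, 1981.

[8] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, and T. Tolias, "Pinwheel scheduling is PSPACE-complete," arXiv:2611.34869, 2026.

[9] O. Frank, "Two-way traffic on a single line of railway," *Operations Research*, 1966.

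[10] Y. Disser, M. Klimm, and E. Lübbecke, "Scheduling bidirectional traffic on a path," in *Proc. ICALP*, 2015.

[11] B. Codenotti, I. Gerace, and S. Vigna, "Hardness results and spectral techniques for combinatorial problems on circulant graphs," *Linear Algebra and its Applications*, 1998.

[12] M. N. Kolountzakis and M. Matolcsi, "Complex Hadamard matrices and the spectral set conjecture," arXiv:math/0411512, 2004.

[13] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *Journal of the ACM*, 1996.

[14] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, 1998.

[15] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *Journal of Computer and System Sciences*, 1970.

## Appendix A: Proof of Theorem 1 and Its Consequences

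We use the following consequence of the PCP theorem [13], [14]. For every fixed $\eta>0$, given a graph $G$ whose vertices are partitioned into $N\ge2$ independent sets, it is NP-hard to distinguish between these two cases: $G$ has a clique of size $N$, or every clique of $G$ has size at most $\eta N$. We take $\eta=\varepsilon/(2n)$.

**The reduction.** Number the independent sets modulo $N$, and let $g(x)$ be the number of the set containing vertex $x$. Let $\Sigma$ be the vertex set, let $J=N-1$, and define
$$C_j=\{(x,y):\ xy\text{ is an edge of }G,\ \ g(y)-g(x)\equiv j\pmod N\}.$$

Fix an integer $\nu\ge\max\{8,3/\varepsilon\}$ that is not divisible by $3$. Put
$$K=\nu S,\qquad k=\kappa=(\nu-3)S,$$
so that (2) holds. Since $\gcd(k,K)=S$ divides $2S$, the congruences $T\equiv0\pmod k$ and $T\equiv2S\pmod K$ have a common solution. Let $T$ be the least solution with $T\ge15n^2L$.

All these numbers are polynomial in the size of $G$. The network of this word system satisfies (5). It is a corridor if $n=2$, and it is symmetric if $n\ge3$.

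**Case (a).** Suppose that $G$ has a clique of size $N$. The clique has one vertex in each independent set. Let $z_i$ be its vertex in the set numbered $i\bmod N$. The word $(z_i)$ is valid, so Lemma 3 gives, for $m\ge m_0$,
$$\theta\ge\frac1K=\frac{1-3/\nu}{k}\ge(1-\varepsilon)\,n\,\theta_D .$$

**Case (b).** Suppose that every clique has size at most $\eta N$. Consider any timetable, and let $t_0<\dots<t_\rho$ be joint times with $t_\rho-t_0\le L$. We claim that $G$ has a clique of size $\rho+1$. This is trivial for $\rho=0$.

Otherwise, by Lemma 4, each difference $t_b-t_a$ with $a<b$ has the form $jK+s(y)-s(x)$ for an edge $xy$. Lemma 5 gives distinct vertices $z_0,\dots,z_\rho$. By (4), the edge that represents $t_b-t_a$ is $z_az_b$. These vertices therefore form a clique, as claimed.

It follows that any $L+1$ consecutive steps contain at most $\eta N$ joint times. Since $L\ge(N-1)K\ge Nk/2$, the number of joint times in the first $t$ steps is at most
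$$\eta N\,(t/L+1)\le2\eta t/k+N .$$
These steps contain at most $t/k+1$ launch times. A joint time has at most $n$ takeoffs, and every other launch time has one. Hence the number $Y_t$ of takeoffs on demand routes satisfies
$$Y_t\le\frac tk+1+n\Big(\frac{2\eta t}{k}+N\Big)=\frac{(1+\varepsilon)t}{k}+nN+1. \tag{6}$$
By Lemma 1(b) and (5), $\theta\le(1+\varepsilon)\theta_D$ for every $m$. ∎

**Proof of Proposition 2.** Apply the reduction to the complete graph on $N>\nu$ vertices, with one vertex in each independent set. Case (a) holds, and $T/k\to\infty$ as $N\to\infty$. Since $\operatorname{lcm}(k,K)\le\nu K\le L$, we have $T\le16n^2L$.

Consider a timetable of period $H\le T/(32n^2)\le L/2$. If it has a joint time $t$, then $t+H$ and $t+2H$ are also joint times. Lemmas 4 and 5 give distinct letters with $s(z_0)+s(z_2)\equiv2s(z_1)\pmod K$, which contradicts (3). There are thus no joint times, and Lemma 4 bounds the total rate by $1/k$. ∎

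**Proof of Corollary 2.** We may assume that $\delta$ is rational. Apply the reduction with $\varepsilon=\delta/5$ and $m=m_0$, and let $\lambda=(1+2\varepsilon)/(nk)$. Let $\bar Q$ be the assumed polynomial bound on the mean queues. Choose a polynomially large $t\ge k$ such that
$$\frac{\varepsilon t}{2k}\ge n\bar Q+nN+1.$$
Simulate the arrivals and the policy for $t$ steps, rejecting if the policy exceeds its time bound. Accept if the resulting flights satisfy (C1) and (C2) and violate (6).

In case (b), we never accept. In case (a), we have $\lambda\le(1+\delta)\theta/n$, because $1+2\varepsilon\le(1+\delta)(1-\varepsilon)$. Hence $\mathbb E[Y_t]\ge n\lambda t-n\bar Q$, which exceeds the right-hand side of (6) by at least $\varepsilon t/(2k)$. Since $Y_t\le2nt/k$ always, we accept with probability at least $\varepsilon/(4n)$. Independent repetitions give an RP algorithm for an NP-hard problem. ∎

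## Appendix B: Proof of Theorem 2

Call a word system *regular* if $J\ge4$ and the following conditions hold:

- **(R1)** $C_1$, $C_2$, and $C_3$ contain no pair $(x,x)$.
- **(R2)** Each $C_j$ contains either all pairs $(x,x)$ or none of them.

We first prove a converse to Lemma 3 for regular systems. We then show that regular systems over a fixed alphabet can simulate polynomial-space computations.

**Lemma 6.** Suppose that a regular word system has no valid two-sided infinite word, and that $K<nk$. Then its network has $\theta<1/K$ for every $m$.

*Proof.* By compactness, there is an $M$ such that no valid word has $M$ letters. Consider the first $t$ steps of a timetable. Call a gap between consecutive joint times *short* if its length is at most $K+S$, and *long* otherwise. By Lemma 4, a short gap has length at least $K-S$. It contains no other launch time, because $2(K-S)>K+S$.

*Step 1: runs of short gaps are bounded.* Let $t_0<\dots<t_\rho$ be joint times separated by short gaps, with $\rho\ge1$. For $1\le j\le3$, the difference $t_{i+j}-t_i$ is within $3S$ of $jK$. It is at most $L$, so it belongs to $W$. Since $K>4S$, it equals $jK+s(y)-s(x)$ for some $(x,y)\in C_j$. By (R1), $x\ne y$.

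Lemma 5 therefore applies to every four consecutive times, or to the whole run if $\rho<3$. Successive groups of four share three times, so their signs and letters agree by uniqueness. We obtain one sign $\sigma$ and letters $z_0,\dots,z_\rho$ such that each gap $t_{i+1}-t_i$ is congruent to $\sigma(s(z_{i+1})-s(z_i))$. Each gap is within $S$ of $K$, so summing gives
$$t_b-t_a=(b-a)K+\sigma\big(s(z_b)-s(z_a)\big). \tag{7}$$

Let $1\le j=b-a\le J$. Then $t_b-t_a\le L$, so this difference belongs to $W$ and equals $jK+s(y)-s(x)$ for some $(x,y)\in C_j$. If $z_a\ne z_b$, then (4) shows that $(x,y)$ is $(z_a,z_b)$ when $\sigma=1$, and $(z_b,z_a)$ when $\sigma=-1$. If $z_a=z_b$, then $x=y$, and (R2) gives $(z_a,z_a)\in C_j$.

Thus either $z_0\cdots z_\rho$ or its reversal is valid. Together with (7), this gives
$$\rho+1<M,\qquad t_\rho-t_0\ge\rho K-S. \tag{8}$$
These inequalities also hold for $\rho=0$.

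*Step 2: long gaps lose time.* Put $\alpha=K/n$, so that $\alpha<k$ and $\alpha\le K/2$. Consider a long gap of length $g$ with $u$ launch times in its interior. If $u=0$, then $g\ge2K-S$ by Lemma 4. If $u\ge1$, the same lemma gives $g\ge2(K-S)+(u-1)k$. Since $K\ge8S$, in both cases
$$g\ge K+u\alpha+2S+(u-1)^+(k-\alpha), \tag{9}$$
where $(u-1)^+=\max\{u-1,0\}$.

*Step 3: counting takeoffs.* Group each maximal run of short gaps with the long gap that follows it, excluding the joint time that ends the long gap. The group has at most $\phi=n(\rho+1)+u$ takeoffs on demand routes. By (8) and (9), its duration is at least
$$\alpha\phi+S+(u-1)^+(k-\alpha).$$
Moreover, $\phi\le nM+1+(u-1)^+$. The duration is therefore at least $(\alpha+\gamma)\phi$, where
$$\gamma=\min\Big\{\frac{S}{nM+1},\ k-\alpha\Big\}>0 .$$

The last run has at most $nM$ takeoffs. All remaining takeoffs occur before the first joint time or after the last, or there is no joint time at all. They occur singly and at least $k\ge\alpha+\gamma$ steps apart. In total, there are at most $t/(\alpha+\gamma)+O(1)$ takeoffs on demand routes. Lemma 1(b) gives $\theta\le1/(K+n\gamma)<1/K$. ∎

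The next lemma is a version of the standard simulation of a machine by a periodic system of local constraints; compare [7]. We give the details because we need a fixed alphabet and regularity.

**Lemma 7.** There is a fixed alphabet over which it is PSPACE-hard to decide whether a regular word system, given by the list $C_1,\dots,C_J$, has a valid two-sided infinite word.

*Proof.* Fix a deterministic one-tape machine that decides a PSPACE-complete language in linear space. Such a language is obtained by padding. Write its configurations as words over a fixed set $\Gamma$ that begin and end with a border symbol $\#$.

One step of the machine applies a fixed rule $f:\Gamma^3\to\Gamma\cup\{\bot\}$ to every cell and its two neighbors. We arrange that $f(\cdot,\#,\cdot)=\#$, that accepting configurations stay unchanged, and that $\bot\notin\Gamma$ is produced exactly when the machine rejects. Given an input, let $w_1\cdots w_\ell$ be the initial configuration. Pad it with blanks so that $\ell\ge4$ and the machine halts in fewer than $2^\ell-1$ steps. A length $\ell$ linear in the input suffices.

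A letter has the following fields:

- $\mathrm{tag}\in\mathbb Z_4$;
- five bits $\mathrm{par}$, $\mathrm{mark}$, $\mathrm{bit}$, $\mathrm{carry}$, and $\mathrm{flag}$;
- three symbols $\mathrm{left},\mathrm{cell},\mathrm{right}\in\Gamma$, where $\mathrm{cell}=\#$ if $\mathrm{mark}=1$.

This alphabet does not depend on the input. Let $J=\ell$. Write the fields of $x$ without primes and those of $y$ with primes. The pair $(x,y)$ belongs to $C_j$ if it satisfies all of the following rules that apply to $j$.

1. For $j\le3$: $\mathrm{tag}'=\mathrm{tag}+j$.
2. For $j=1$:
   - $\mathrm{right}=\mathrm{cell}'$ and $\mathrm{cell}=\mathrm{left}'$;
   - $\mathrm{mark}'=1$ if and only if $\mathrm{par}'\ne\mathrm{par}$;
   - if $\mathrm{mark}'=0$, then $\mathrm{carry}'=\mathrm{bit}\cdot\mathrm{carry}$ and $\mathrm{flag}'=\mathrm{flag}$;
   - if $\mathrm{mark}'=1$, then $\mathrm{carry}'=1$ and $\mathrm{flag}=\mathrm{bit}\cdot\mathrm{carry}$.
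3. For $j<\ell$:
   - if $\mathrm{mark}=\mathrm{mark}'=1$, then $\mathrm{par}'=\mathrm{par}$;
   - if $\mathrm{mark}=\mathrm{flag}=1$ and $\mathrm{mark}'=0$, then $\mathrm{cell}'=w_{j+1}$.
4. For $j=\ell$:
   - $\mathrm{par}'\ne\mathrm{par}$ and $\mathrm{bit}'=\mathrm{bit}+\mathrm{carry}\pmod 2$;
   - if $\mathrm{flag}'=0$, then $\mathrm{cell}'=f(\mathrm{left},\mathrm{cell},\mathrm{right})$.

Rules 1 and 4 exclude equal letters for $j\le3$ and for $j=\ell$. For $4\le j<\ell$, only rule 3 applies, and equal letters satisfy it. The system is therefore regular.

Consider a valid two-sided infinite word. The marks are the places where $\mathrm{par}$ changes, so consecutive marks have opposite values of $\mathrm{par}$. They are at least $\ell$ apart by rule 3, and at most $\ell$ apart by rule 4. The marks thus divide the word into rows of length $\ell$.

By rules 2 and 4, the $\mathrm{bit}$ fields of a row form a binary counter that increases by one modulo $2^\ell$ from each row to the next. The flag is constant on a row, and equals $1$ exactly when the counter is $2^\ell-1$. By rule 3, each flagged row holds the initial configuration. By rule 4, the next $2^\ell-1$ rows hold the successive configurations of the machine. Since $\bot$ cannot appear, the machine accepts.

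Conversely, suppose that the machine accepts. Repeat its first $2^\ell$ configurations periodically, set $\mathrm{tag}$ to the position modulo $4$, and fill in the other fields as just described. The resulting word is valid. ∎

**Hardness.** For the alphabet of Lemma 7, $S$ is an absolute constant. Put $C=8S+8$, and suppose that $nk\ge C$. Let $K$ be the least multiple of $4$ satisfying (2). Since $nk-k\ge nk/2\ge4S+4$,
$$K\le\max\{k+3S+3,\ 8S\}<nk .$$

Take $\kappa=k$, the least admissible $T$, and any $m\ge m_0$. The network of the word system has polynomial size, and it is a corridor if $n=2$. By Lemmas 3 and 6, $\theta\ge1/K$ if and only if there is a valid two-sided infinite word. Lemma 7 gives PSPACE-hardness.

**Membership.** We use the cycles of a state graph, as in [4]. A state lists the takeoffs of the last $T+\kappa$ steps and the number of ready vehicles at each vertiport. It has polynomially many bits and determines which takeoffs are allowed next.

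The states reachable from the initial state form a finite graph. This graph is strongly connected, since we can always wait until all vehicles are ready and then return them one at a time to their initial locations.

Let $F$ be the convex hull of the takeoff-rate vectors of its simple cycles. Every walk decomposes into simple cycles and a path of bounded length. Hence every limit point of the expected takeoff rates of a policy lies in $F$. Conversely, each point of $F$ is approximated by a closed walk that repeats suitable cycles many times. As in Lemma 1, it follows that
$$\theta=\max_{f\in F}\ \min_{p\in P_0}f_p .$$

By Carathéodory's theorem, a maximizer is a convex combination of at most $|P|+1$ cycle rates. A nondeterministic algorithm guesses each of these cycles, and a path reaching it, one state at a time. It keeps only the length and takeoff counts of each cycle, which have polynomially many bits. It then checks by linear programming whether some convex combination has rate at least $r$ on every demand route. The problem is therefore in NPSPACE, which equals PSPACE [15]. ∎
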